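# Sampling the Posterior over Causal DAGs in Polynomial Time When It Does Not Concentrate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian structure learning is most useful when there are far fewer observations than variables, so that many directed acyclic graphs (DAGs) remain plausible. Existing polynomial-time guarantees for DAG samplers exclude this case: their signal-strength conditions force the posterior onto one Markov equivalence class. We remove these conditions for Gaussian networks with randomly perturbed parameters. Given $p$ variables and only $\mathrm{polylog}(p)$ observations, our algorithm samples the standard BGe posterior over DAGs of bounded indegree in polynomial time, to any inverse-polynomial accuracy in total variation. The true graph may be any DAG of bounded degree and depth, an Erdős–Rényi DAG of any constant mean degree with capped indegree, or a draw from a subcritical sparsity prior. The guarantee holds even when the posterior is spread over $\exp(p^{1-o(1)})$ equivalence classes.

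## 1 Introduction

Bayesian networks describe the dependence among $p$ variables by a DAG. In applications such as gene regulation, the sample size $n$ is much smaller than $p$, and the data do not single out one graph. The posterior distribution over DAGs records this uncertainty, but the known exact methods for it take time exponential in $p$ (Koivisto and Sood, 2004; Talvitie et al., 2019).

Practice therefore relies on Markov chain Monte Carlo (MCMC) over DAGs, orders or partitions (Madigan and York, 1995; Friedman and Koller, 2003; Kuipers and Moffa, 2017). Agrawal, Broderick and Uhler (2018) proposed using conditional independence (CI) tests to shrink the space to minimal I-MAPs, with the aim of combining scalability with a bound on the posterior error. Their bound requires $n>p$ and strong faithfulness, and their evidence on mixing is empirical. Zhou and Chang (2023) later proved rapid mixing for an equivalence class sampler when $p\gg n$. They assume a strong beta-min condition, under which the posterior probability of the true class tends to one.

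Such conditions fail for typical parameters (Uhler et al., 2013). If there are order $p$ edges with weights uniform on $[-1,1]$, then order $p/\sqrt n$ of them lie below the noise level. This leaves open the question that motivates these methods: can the posterior be sampled efficiently while it is still uncertain?

We show that it can, for a broad class of sparse networks. Like Agrawal et al., we use CI tests to reduce the space, but we rely on the tests only where they agree locally with some DAG. At such places, a local modification of graphs shows that the posterior rarely contradicts the implied edge directions. The remaining places form clusters of logarithmic size. The many edges about which the data say little are all retained, and an exact sampler handles the cycles that they create.

Section 2 fixes the model and reviews related work. Section 3 states the main theorem and describes the reduction. Section 4 samples the reduced model exactly, and Section 5 builds from it a Markov chain whose stationary law is the original posterior. Section 6 gives examples and proves that the posterior does not concentrate. Proofs are in the appendices.

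## 2 Preliminaries and Related Work

### 2.1 Bayesian Networks

Let $V=[p]$, and let $\mathcal G$ be the set of DAGs on $V$ with indegree at most $k$. We write $|G|$ for the number of arrows of $G$ and $\mathrm{pa}_G(v)$ for the parents of $v$. Every vertex counts as its own ancestor and descendant. A Gaussian network on $G$ satisfies
$$X_v=\sum_{u\in \mathrm{pa}_G(v)}\beta_{uv}X_u+\sqrt{\omega_v}\,\xi_v$$
with independent standard normal $\xi_v$. We put $\theta_v=(\beta_{\cdot v},\omega_v)$ and write $\Sigma$ for the covariance matrix.

A *triple* $(u,v\mid S)$ consists of distinct vertices $u,v$ and a set $S$ containing neither. We use the following standard facts (Verma and Pearl, 1990; Spirtes et al., 2000).

- Adjacent vertices are never d-separated. Two vertices are d-connected given $\emptyset$ exactly when they have a common ancestor.
- If $S$ d-separates $v$ from each member of $U$, then $S\cup U'$ d-separates $v$ from each member of $U\setminus U'$, for any $U'\subseteq U$.
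- If $S$ d-separates $u$ and $v$, then a common neighbor is a collider between them exactly when it is not in $S$.
- DAGs with the same skeleton and v-structures have the same d-separations.
- The minor $\det\Sigma_{S\cup u,S\cup v}$ is a polynomial in $\theta$. It vanishes identically exactly when $(u,v\mid S)$ is d-separated.

### 2.2 Bayesian Inference for DAG Models

Let $X$ be the $n\times p$ data matrix. We use the sparsity prior $\mathbb P(G)\propto\lambda^{|G|}$ on $\mathcal G$ and the BGe likelihood with zero mean and identity scale (Geiger and Heckerman, 2002). Thus the $\theta_v$ are independent a priori, and for a vertex with $s$ parents,
$$\omega_v^{-1}\sim\chi^2_{\nu+s},\qquad \beta_{\cdot v}\mid\omega_v\sim N(0,\omega_vI_s),$$
where $\nu>0$ is fixed. The marginal likelihood of column $v$ given parents $S$ has the form $f(v\mid S)=f(S\cup v)/f(S)$; see Appendix A. The posterior is
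$$\mu(G)\propto w(G)=\prod_v w_v(\mathrm{pa}_G(v)),\qquad w_v(S)=\lambda^{|S|}f(v\mid S).$$

Several samplers restrict the candidate parent sets in advance. Greenberg et al. (2026) study the resulting error, and Nikzad et al. (2025) give a pruning rule with a total variation guarantee. These error bounds do not control the time needed to sample what remains. To our knowledge, no earlier polynomial-time guarantee covers a non-concentrated posterior with unknown order and $k\ge2$.

Our argument borrows several ideas. Fan et al. (2014) split score optimization along the strongly connected components of a candidate parent graph. Mossel and Sly (2009) enclose the atypical parts of a sparse random graph in blocks. Textor et al. (2015) relate edge directions to inclusions between marginal dependence neighborhoods. Our exact sampler is an instance of the randomness recycler of Fill and Huber (2000). Our modification of graphs is related to the sink-based arguments of Chickering (2002) and the insertion moves of Chang and Taskin (2026), which compare exact I-maps. We must instead handle graphs that fit the data badly, in regions where the tests may be wrong.

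## 3 Reduction by Local CI Tests

Let $G^*$ be the true DAG. Let $\Gamma$ be the undirected graph joining vertices that have a common ancestor in $G^*$, and let $B_r(T)$ be the set of vertices within $\Gamma$-distance $r$ of $T$. We call $G^*$ *$A$-shallow* if there are numbers $h_v\ge0$ with $\sum_v e^{h_v}\le p\log p$ such that
$$|B_1(T)|\le A(|T|+h_v)\quad\text{for every $\Gamma$-connected set $T$ and every $v\in T$.}$$
The numbers $h_v$ allow occasional neighborhoods of logarithmic size, as occur in random graphs.

**Assumptions 3.1.** Fix $k\ge1$, $\nu>0$ and $A\ge2$.

- (a) $G^*\in\mathcal G$ is $A$-shallow.
- (b) The true parameters $\theta_v^*$ are independent, each with density at most $A$ times its prior density. Given $\theta^*$, the rows of $X$ are independent draws from $(G^*,\theta^*)$.
- (c) $p^{-A}\le\lambda\le A/p$.

Assumption (a) concerns only the true graph; the posterior ranges over all of $\mathcal G$. For suitable $A$, assumption (b) admits the prior itself and any bounded density with compact support in the parameter space. In particular, it admits arbitrary parameters from a compact range after a uniform perturbation of any fixed size. Weights near zero and near-cancellations are allowed.

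Throughout, $p$ is sufficiently large, and $C,c,C_0,C_1$ are positive constants depending only on $k,\nu,A$. Running time counts real arithmetic operations and random draws.

**Theorem 3.2.** *There are constants $C_0,C$ such that the following holds under Assumptions 3.1 for every $n\ge(\log p)^{C_0}$. With probability at least $1-C/p$ over $\theta^*$ and $X$, Algorithm 2 runs in expected time $O(np^2+p^C)$, and the law of its output is within $p^{-A}$ of $\mu$ in total variation.*

Since $A$ may be enlarged, any inverse-polynomial accuracy is available. The same follows for the posterior mean of any bounded, efficiently computable feature, such as the presence of an edge or a directed path.

We now describe the reduction, which depends only on the data. It uses the quantities
$$r_0=2k+1,\quad \rho=8r_0+1,\quad R=4\rho,\quad M=\lceil10R(A+1)^\rho\rceil,\quad \delta=\frac1{16M^2},\quad \zeta=n^{-1/(8M)}.$$

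**Heavy pairs.** The Bayes factor $\mathrm{BF}(u,v\mid S)=f(v\mid S\cup u)/f(v\mid S)$ is symmetric in $u,v$. Put
$$t_{uv}=\lambda\max_{|S|<k}\mathrm{BF}(u,v\mid S).$$
Adding an arrow between $u$ and $v$ multiplies the weight by at most $t_{uv}$. The pair is *heavy* if $t_{uv}>n^{-1/4}$ and *light* otherwise. Let $\hat B_r(z)$ be the ball of radius $r$ in the graph of heavy pairs.

**Clean vertices.** A triple *tests dependent* if $\log\mathrm{BF}\ge n^{3/4}$. It *tests independent* if $|\log(\sqrt n\,\mathrm{BF})|\le\delta\log n$. It may do neither. The tests *match* a DAG on a set $Q$ if every triple inside $Q$ tests independent when it is d-separated and tests dependent otherwise.

A vertex $z$ is *clean* if $|\hat B_8(z)|\le M$ and, for some $Q_z$ with $\hat B_5(z)\subseteq Q_z\subseteq\hat B_6(z)$, the tests match a DAG $G_z$ with vertex set $Q_z$ and indegree at most $k$. Checking this is a search of constant size.

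**Exceptional arrows.** Let $\hat N(u)$ consist of $u$ and all $s$ such that $(u,s\mid\emptyset)$ tests dependent. A heavy arrow $u\to v$ is *exceptional* if $v$ is clean and $\hat N(u)\not\subseteq\hat N(v)$. For $H\in\mathcal G$, let $E(H)$ be the set of heads of its exceptional arrows.

For $Z\subseteq V$, let $\mathcal D_Z$ be the digraph of all heavy arrows that either are not exceptional or have their head in $Z$. We call $Z$ *tame* if every vertex has at most $b=C_1\log p$ ancestors and at most $b$ descendants in $\mathcal D_Z$. Let $\mathrm{Ber}$ be the law of a random set containing each vertex independently with probability $\zeta$.

**Lemma 3.3.** *Under the hypotheses of Theorem 3.2, for suitable $C_1$ and with probability $1-O(1/p)$:*

1. *for every $v$, the sum of $t_{uv}$ over light pairs is at most $\tau=n^{-1/5}$;*
2. *$\emptyset$ is tame, and $\mathrm{Ber}(Z\text{ is not tame})\le p^{-A-2}$.*

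**Lemma 3.4.** *Under the same hypotheses, with probability $1-O(1/p)$ there is a set $\mathcal U\subseteq\mathcal G$ such that*
$$\mu(\mathcal U)\ge1-e^{-\sqrt n}\qquad\text{and}\qquad \sum_{H\in\mathcal U,\ E(H)\ne\emptyset}\mu(H)\,\zeta^{-|E(H)|}\le Cn^{-1/8}.$$

Thus a posterior draw usually has no exceptional arrow anywhere in the graph.

## 4 Bayesian Inference on the Reduced Space

For $Z\subseteq V$ define
$$\mu_Z(H)\propto\mu(H)\,\zeta^{-|E(H)|}\,\mathbf 1\{E(H)\subseteq Z\}.$$
Whether $v\in E(H)$ depends only on the parents of $v$. So $\mu_Z$ is again a product of parent-set weights, conditioned on acyclicity. For $W\subseteq V$, let $\mu_Z^W$ be the law of the parent sets of $W$ under these weights, conditioned on there being no directed cycle inside $W$. Parents may lie outside $W$.

The strongly connected components of $\mathcal D_Z$ are called *blocks*. If $Z$ is tame, each has at most $b$ vertices. Talvitie et al. (2019) show that a DAG on $m$ vertices can be drawn exactly, with probability proportional to any given product of parent-set weights, in time $2^{O(m)}$. Hence $\mu_Z^K$ can be sampled in polynomial time for a block $K$: sum out the parents outside $K$, draw the DAG on $K$, and then draw the outside parents.

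The blocks are not independent, because light arrows create cycles between them. When a cycle appears, we discard only the part of the sample that was inspected to find it.

> **Algorithm 1: exact sampling from $\mu_Z$.**
> Set $W=\emptyset$. While $W\ne V$:
>
> 1. Take the first block $K$ outside $W$, and draw its parent sets independently from $\mu_Z^K$.
> 2. If there is no directed cycle inside $W\cup K$, replace $W$ by $W\cup K$.
> 3. Otherwise, let $F$ be the smallest set containing $K$, all $\mathcal D_Z$-ancestors of its members, and all current parents of its members in $W\cup K$. Erase the parent sets of $F$, and replace $W$ by $W\setminus F$.

**Proposition 4.1.** *If Lemma 3.3(1) holds and $Z$ is tame, then Algorithm 1 returns an exact draw from $\mu_Z$ after at most $2p$ iterations in expectation.*

## 5 MCMC for the Full Posterior

By Lemma 3.4, $\mu_\emptyset$ is already within $o(1)$ of $\mu$. To reduce the error further, we treat $Z$ as an auxiliary variable.

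> **Algorithm 2: posterior sampling.**
>
> 1. Find the heavy pairs, clean vertices and exceptional arrows. Draw $H_0\sim\mu_\emptyset$ by Algorithm 1.
> 2. For $i=1,\dots,\lceil3(A+1)\log p\rceil$, let $Z_i$ be the union of $E(H_{i-1})$ and a fresh draw from $\mathrm{Ber}$. Draw $H_i\sim\mu_{Z_i}$ by Algorithm 1.
> 3. Return the last DAG.
>
> If $\emptyset$ or some $Z_i$ is not tame, stop at that point and return the empty DAG.

**Proposition 5.1.** *Without the stopping rule, the chain $(H_i)$ has stationary distribution $\mu$. If the conclusion of Lemma 3.4 holds, the law of $H_i$ is within $(2/3)^i+(2i+3)e^{-\sqrt n}$ of $\mu$ in total variation.*

## 6 Examples and Posterior Uncertainty

**Proposition 6.1.** *Each of the following DAGs is $A$-shallow for a suitable constant $A$. In the two random cases this holds with probability $1-O(1/\log p)$.*

1. *Any DAG whose degrees and directed path lengths are bounded by constants.*
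2. *Any subgraph of the Erdős–Rényi DAG, in which each pair is joined with probability $d/p$ and oriented along a fixed order. Here $d$ is any constant.*
3. *A draw from the prior, when $\lambda\le d/p$ for a constant $d<1$.*

The first case includes graphs whose skeletons are expanders. The third shows that Theorem 3.2 covers the fully specified Bayesian model, with graph, parameters and data all generated from the prior.

**Proposition 6.2.** *Under the hypotheses of Theorem 3.2, suppose that $\lambda\ge1/(Ap)$, and put $\sigma=1+\max_v\|X_v\|^2/n$. With probability $1-O(1/p)$, every collection of skeletons with posterior probability at least $1/2$ has at least*
$$\frac14\exp\Big(\frac{c\,p}{\sigma\sqrt n\log^2p}\Big)$$
*members.*

If the true variances are bounded, then $\sigma=O(1)$ with high probability. The bound is then $\exp(p^{1-o(1)})$ for polylogarithmic $n$. It remains superpolynomial for $n\le p^{2-\varepsilon}$, for any fixed $\varepsilon>0$.

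## 7 Concluding Remarks

The posterior over Gaussian DAGs can be sampled in polynomial time long before the data identify an equivalence class. The result is a complexity guarantee. We have not optimized the constants, which are large, or implemented the algorithm. The exponent of the running time depends on the fixed indegree bound, and the theorem does not cover the non-modular path priors of Agrawal et al. or establish mixing of their chain. It would be interesting to decide whether shallowness can be dropped, and whether a similar theorem holds at every sample size.

## A Bayes Factors as CI Tests

We write $\tilde O(x)$ for a quantity of absolute value at most $x\log^C(np)$. The constant $C_0$ is chosen last, so these logarithmic factors are smaller than each fixed positive power of $n$ that we use. Distances refer to $\Gamma$ unless stated otherwise, and $\Sigma$ is the true covariance.

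Iterating the definition of shallowness gives, for connected $T\ni v$,
$$|B_r(T)|\le(A+1)^r(|T|+h_v).\tag{1}$$
Since $h_v\le2\log p$, balls of constant radius have $O(\log p)$ vertices.

Let $\Lambda=I+X^\top X$. Write $\Lambda_{uv\cdot S}$ for the entries of the Schur complement of $\Lambda_{SS}$. With $s=|S|$ and $\mathrm{Ga}$ denoting Euler's gamma function, conjugacy gives
$$f(v\mid S)=\pi^{-n/2}\frac{\mathrm{Ga}(\frac{n+\nu+s}2)}{\mathrm{Ga}(\frac{\nu+s}2)}(\det\Lambda_{SS})^{-1/2}\Lambda_{vv\cdot S}^{-(n+\nu+s)/2}.$$
This equals $f(S\cup v)/f(S)$, where $f(S)$ is $(\det\Lambda_{SS})^{-(n+\nu+s-1)/2}$ times a factor depending only on $n,\nu,s$. Let $\hat r=\Lambda_{uv\cdot S}/\sqrt{\Lambda_{uu\cdot S}\Lambda_{vv\cdot S}}$. For bounded $s$,
$$\mathrm{BF}(u,v\mid S)\asymp\sqrt n\,(\Lambda_{uu\cdot S}\Lambda_{vv\cdot S})^{-1/2}(1-\hat r^2)^{-(n+\nu+s+1)/2}.\tag{2}$$

Call two vertices *close* if their distance is at most $r_0$, and *distant* otherwise. Let $e_{u,S}\in\mathbb R^n$ be the residual of column $u$ after its population regression on $S$. For distant $u,v$, let $c_{uv}$ be the largest absolute cosine between $e_{u,S'}$ and $e_{v,S''}$, over $S'\subseteq B_k(u)\setminus u$ and $S''\subseteq B_k(v)\setminus v$ of size less than $k$. Put
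$$y_{uv}=\lambda n^{-1/2}\exp(nc_{uv}^2/2).$$
A distant pair is a *link* if $y_{uv}>n^{-1/3}$. Links are the large correlations that arise by chance.

Given $\theta^*$, the columns in $B_k(u)$ are jointly invariant under rotations of $\mathbb R^n$ and independent of the columns outside $B_{k+1}(u)$. The latter include $B_k(v)$ for every $v$ distant from $u$. The spherical cap bound $\mathbb P(|\cos|>x)\le2e^{-nx^2/2}$, with a union bound over the $\tilde O(1)$ choices of $S',S''$, gives
$$\mathbb P\big(y_{uv}>y\mid\theta^*,X_{V\setminus B_{k+1}(u)}\big)\le\tilde O(\lambda n^{-1/2})/y.\tag{3}$$
In particular, the conditional probability of a link is $\tilde O(n^{-1/6})/p$.

**Lemma A.1.** *With probability $1-O(1/p)$:*

1. *$\log\mathrm{BF}(u,v\mid S)=nI(u;v\mid S)+\tilde O(\sqrt n)$ whenever $|S|\le k$, where $I$ is mutual information under $N(0,\Sigma)$;*
2. *every heavy pair is close or a link;*
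3. *every vertex lies in $\tilde O(1)$ links, and Lemma 3.3(1) holds.*

*Proof.* By Assumption 3.1(b), with probability $1-O(1/p)$ all of $\omega_v^{-1/2}$ and $|\beta_{uv}|\omega_v^{-1/2}$ are $O(\sqrt{\log p})$, and all $\omega_v\le p^C$. Degrees and directed path lengths in $G^*$ are $O(\log p)$. It follows that $\|\Sigma^{-1}\|=\tilde O(1)$ and that every conditional variance has logarithm $\tilde O(1)$.

By Gaussian concentration, with probability $1-O(1/p)$ the whitened sample covariance of every set of at most $k+2$ variables is $I+\tilde O(n^{-1/2})$. Under the same whitening, the identity term in $\Lambda/n$ contributes $\tilde O(1/n)$. Hence
$$\Lambda_{vv\cdot S}=n\Sigma_{vv\cdot S}\big(1+\tilde O(n^{-1/2})\big)\qquad(|S|\le k+1).$$
Since $1-\hat r^2=\Lambda_{vv\cdot S\cup u}/\Lambda_{vv\cdot S}$, equation (2) gives part 1.

Now let $u,v$ be distant and $|S|<k$. They lie in different components of $\Gamma[S\cup\{u,v\}]$. Their population residuals are therefore uncorrelated, and involve only members of $S$ in $B_k(u)$ and $B_k(v)$, respectively. Change coordinates to these standardized residuals and the whitened $X_S$, which leaves $\hat r$ unchanged. The Schur correction is a product of two terms of size $\tilde O(n^{-1/2})$. Thus
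$$\hat r=\cos(e_{u,S},e_{v,S})+\tilde O(1/n)=\tilde O(n^{-1/2}).$$
Equation (2) gives $t_{uv}=\tilde O(y_{uv})$, which implies part 2.

Fix $v$ and put $x=n^{-1/3}$. Partition the vertices distant from $v$ into $\tilde O(1)$ classes of pairwise distant vertices. Given $\theta^*$ and $X_{B_k(v)}$, the variables $\min(y_{uv},x)$ within one class are independent. By (3), their total mean is $\tilde O(n^{-1/2})\le x$. Chernoff's inequality and a union bound give
$$\sum_{u\text{ distant from }v}\min(y_{uv},x)=\tilde O(x)$$
for all $v$, with probability $1-O(1/p)$. This bounds the number of links at $v$ by $\tilde O(1)$, and the sum of $t_{uv}$ over distant non-links by $\tilde O(n^{-1/3})$. The remaining $\tilde O(1)$ light pairs contribute at most $n^{-1/4}$ each. ∎

Call $z$ *crowded* if $|B_\rho(z)|>M$. An uncrowded $z$ is *misjudged* if the tests do not match $G^*$ on $B_{\rho-1}(z)$.

**Lemma A.2.** *An uncrowded vertex is misjudged with probability at most $n^{-c}$.*

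*Proof.* The set $U$ of ancestors of $B_{\rho-1}(z)$ lies in $B_\rho(z)$. So there are only finitely many possibilities for $G^*[U]$ up to isomorphism, and for the nonzero minors of its d-connected triples.

For a fixed nonzero polynomial $g$ of degree at most $d$ on $\mathbb R^m$, the set $\{|g|\le x\}\cap[-L,L]^m$ has volume $O(L^mx^{1/d})$ for $L\ge1$ (Carbery and Wright, 2001). The parameters on $U$ have bounded density. They and the reciprocals $\omega_v^{-1}$ have tails that decay at least polynomially. Taking $L$ to be a small power of $1/x$ gives $\mathbb P(|g|\le x)\le Cx^c$.

Consequently, for each fixed $\varepsilon>0$, the following hold with probability at least $1-n^{-c(\varepsilon)}$:

- the eigenvalues of $\Sigma_{UU}$ lie in $[n^{-\varepsilon},n^\varepsilon]$;
- every minor of a d-connected triple in $U$ has absolute value at least $n^{-\varepsilon}$;
- the whitened sample covariance on $U$ is within $\sqrt{\varepsilon\log n/n}$ of $I$.

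Then d-connected triples have partial correlation at least $n^{-(M+1)\varepsilon}$ in absolute value. Each $\hat r$ is within $O(\sqrt{\varepsilon\log n/n})$ of the population value. By (2),
$$\log(\sqrt n\,\mathrm{BF})=O(\varepsilon\log n)-\big(n/2+O(1)\big)\log(1-\hat r^2).$$
For small $\varepsilon$, the tests therefore match $G^*$ on $U$. ∎

## B Proofs

### B.1 Proof of Lemma 3.3

Part 1 is contained in Lemma A.1. For part 2, draw $Z\sim\mathrm{Ber}$ independently of everything else. Call $z$ *bad* if it is crowded, is misjudged, belongs to $Z$, or is within distance $\rho$ of a link endpoint. Other vertices are *good*.

On the event of Lemma A.1, every good vertex $z$ is clean. Indeed, there are no links near $z$, so $\hat B_8(z)\subseteq B_{\rho-1}(z)$. Let $Q_z$ be the set of $G^*$-ancestors of $\hat B_5(z)$. Each vertex of $\hat B_5(z)$ tests marginally dependent with its other ancestors, so it forms heavy pairs with them. Thus $Q_z\subseteq\hat B_6(z)$, and we may take $G_z=G^*[Q_z]$.

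Let $\Gamma^+$ join two vertices if they are within distance $R$ or form a link. A *cluster* is a component of the bad vertices in $\Gamma^+$. We first prove that, with probability at least $1-p^{-A-3}$,
$$|B_R(K)|\le C\log p\quad\text{for every cluster }K.\tag{4}$$

**Step 1: crowded vertices.** Let $P\ni v$ be connected by steps of length at most $3R$. Let $Y\ni v$ be a maximal subset of $P$ with pairwise distances greater than $R$, and suppose that $j$ of its members are uncrowded.

The set $Y$ is connected by steps of length at most $5R$, so it lies in a $\Gamma$-connected set of size at most $5R|Y|$. The balls $B_\rho(y)$, $y\in Y$, are disjoint. By (1),
$$M(|Y|-j)\le(A+1)^\rho(5R|Y|+h_v)\le M(|Y|+h_v)/2.$$
Hence $|Y|\le2j+h_v$. Since $B_R(P)\subseteq B_{2R}(Y)$, another use of (1) gives
$$|B_R(P)|\le C(j+h_v).\tag{5}$$
In particular, if all of $P$ is crowded, then $|P|=O(\log p)$.

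Let $\Gamma'$ join two vertices if they are connected by steps of length at most $3R$ with all intermediate vertices crowded. This graph depends only on $G^*$, and the last bound shows that it has maximum degree $\tilde O(1)$.

**Step 2: a joint probability bound.** Let $a_1,\dots,a_q$ be distant pairs, each having an endpoint distant from all endpoints of earlier pairs. Let $Y$ consist of $j$ uncrowded vertices with pairwise distances greater than $R$. We claim that, for some $\eta=n^{-c}$,
$$\mathbb P(\text{all $a_i$ are links and all of $Y$ is bad})\le(\eta/p)^q\,\eta^{(j-2q)_+}.\tag{6}$$

Successive uses of (3) bound the probability of the $q$ links by $(\tilde O(n^{-1/6})/p)^q$, conditionally on $\theta^*$. Discard the members of $Y$ within distance $2\rho$ of an endpoint of some $a_i$. This discards at most $2q$ vertices. Of the $j'$ that remain, at least $j'/3$ must be bad for the same reason.

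*Membership in $Z$* contributes an independent factor $\zeta$ per vertex.

*Misjudged vertices* contribute a factor $n^{-c}$ each, by Lemma A.2. Indeed, given $\theta^*$, the columns in the balls $B_{\rho-1}(y)$ are independent of one another and of those determining the $q$ links. Their laws depend on disjoint sets of parameters.

*Vertices near links* each have a link $\{v_y,u_y\}$ with $v_y\in B_\rho(y)$. The $v_y$ are more than $2\rho$ apart, so each $u_y$ is close to at most one $v_{y'}$. This defines a loopless digraph of outdegree at most one, which is 3-colorable. In a largest color class, each $v_y$ is distant from all other endpoints under consideration, including those of the $a_i$. Apply (3) at each such $v_y$, and sum over the at most $Mp$ choices of its link. This contributes $\tilde O(n^{-1/6})$ for each of at least $j'/9$ vertices.

Summing over the $C^{j'}$ choices of reason and subset proves (6).

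**Step 3: counting clusters.** Split a cluster $K$ into its components $P_0,\dots,P_q$ under steps of length at most $R$. Order them so that each $P_i$ with $i\ge1$ is joined to an earlier component by a link $a_i$, with endpoint $v_i\in P_i$. Choose any $v_0\in P_0$.

Apply Step 1 to each pair $(P_i,v_i)$. Let $Y$ collect the uncrowded vertices selected there, and let $j=|Y|$. The separation conditions of Step 2 hold, and (5) gives
$$|B_R(K)|\le C\Big(j+\sum_{i=0}^q h_{v_i}\Big).$$

The set consisting of $v_0$, $Y$ and the endpoints of the $a_i$ is spanned by a tree made of the $a_i$ and edges of $\Gamma'$. Root it at $v_0$. It has at most $m+1$ vertices, where $m=2q+j$.

Consider all such marked trees satisfying the separation conditions. Say that one *occurs* if the event in (6) holds. For given $m$, there are at most $C^m$ marked shapes. Each $\Gamma'$-edge can be placed in $\tilde O(1)$ ways. Summing $e^{h_{v_i}}$ over the location of $v_i$ gives at most $p\log p$. Since $q+(j-2q)_+\ge m/4$,
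$$\mathbb E\sum_{\text{occurring trees}}e^{j+\sum_ih_{v_i}}\le p\log p\sum_{m\ge0}\big(\tilde O(1)\,\eta^{1/4}\big)^m\le2p\log p.$$
Markov's inequality proves (4).

A second use of Markov's inequality shows that, with probability at least $1-1/p$ over $(\theta^*,X)$, statement (4) fails with $\mathrm{Ber}$-probability at most $p^{-A-2}$. It then holds for some $Z$, and hence for $Z=\emptyset$ by monotonicity.

**Step 4: tameness.** Assume (4) and the conclusions of Lemma A.1. Consider a path $u_0\to\dots\to u_m$ in $\mathcal D_Z$ with $u_1,\dots,u_m$ good. These vertices are clean and outside $Z$, so
$$u_0\in\hat N(u_0)\subseteq\dots\subseteq\hat N(u_m).$$
Since $u_m$ lies in no link, $u_0$ is close to $u_m$. Also, every heavy arrow leaving a good vertex joins close vertices.

It follows that consecutive bad vertices on any directed path are adjacent in $\Gamma^+$. A path containing a bad vertex therefore lies within distance $2r_0$ of one cluster. A path without one has close endpoints.

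Since $R\ge4r_0$, at most one cluster $K$ comes within distance $2r_0$ of a given vertex $v$. All ancestors and descendants of $v$ in $\mathcal D_Z$ thus lie in $B_{r_0}(v)\cup B_{2r_0}(K)$, which has size $O(\log p)$. ∎

### B.2 Repairing a DAG

Let $G$ and $J$ be DAGs, and let $D$ be closed under taking $G$-descendants. The *repair* $J'$ of $J$ on $D$ gives each vertex of $D$ its $G$-parents, and removes $D$ from every other parent set. No arrow of $J'$ leaves $D$, so $J'$ is acyclic.

**Lemma B.1.** *Let $G$ and $J$ have vertex set $Q$. Fix a topological order of $J$, with predecessor sets $P_t$. Let $\phi:2^Q\to\mathbb R$, and write $\phi(t\mid S)=\phi(S\cup t)-\phi(S)$. Suppose that:*

- *$\phi(t\mid S\cup u)-\phi(t\mid S)\ge-\varepsilon$ for all triples, and this difference is at most $\varepsilon$ for triples d-separated in $G$;*
- *if $t\notin D$ has a $J$-parent in $D$, then $\mathrm{pa}_J(t)$ d-separates $t$ in $G$ from every member of $P_t\setminus\mathrm{pa}_J(t)$.*

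*Then*
$$\sum_{t\in Q}\big[\phi(t\mid\mathrm{pa}_{J'}(t))-\phi(t\mid\mathrm{pa}_J(t))\big]\ge\sum_{t\in D}\big[\phi(t\mid P_t)-\phi(t\mid\mathrm{pa}_J(t))\big]-3|Q|^2\varepsilon.$$

*Proof.* Telescoping along a topological order of $G$ that puts $D$ last gives
$$\sum_{t\in D}\phi(t\mid\mathrm{pa}_G(t))\ge\phi(Q)-\phi(Q\setminus D)-|Q|^2\varepsilon.$$
Telescoping along the order of $J$ gives
$$\phi(Q)-\phi(Q\setminus D)=\sum_{t\in D}\phi(t\mid P_t)+\sum_{t\notin D}\big[\phi(t\mid P_t)-\phi(t\mid P_t\setminus D)\big].$$
It remains to show, for $t\notin D$ and $S=\mathrm{pa}_J(t)$, that
$$\phi(t\mid P_t)-\phi(t\mid P_t\setminus D)\ge\phi(t\mid S)-\phi(t\mid S\setminus D)-2|Q|\varepsilon.$$

If $S\cap D=\emptyset$, this follows from the first hypothesis. Otherwise, let $u\in P_t\setminus(S\cup D)$. A path from $u$ to $t$ that is active given $S\setminus D$ consists of ancestors of $\{u,t\}\cup(S\setminus D)$. It therefore avoids $D$ and is also active given $S$, contrary to the second hypothesis.

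So $S\setminus D$ d-separates $t$ from every such $u$, and $\phi(t\mid P_t\setminus D)\le\phi(t\mid S\setminus D)+|Q|\varepsilon$. Together with $\phi(t\mid P_t)\ge\phi(t\mid S)-|Q|\varepsilon$, this proves the claim. ∎

The next lemma converts a gain in weight into a probability bound. The *core* $J$ of $H\in\mathcal G$ consists of its heavy arrows. Let $\bar D$ be $D$ together with its children in $J$. To *repair $H$*, delete all light arrows incident to $\bar D$, and then apply the repair on $D$. If $G$ has indegree at most $k$, the result $H'$ lies in $\mathcal G$.

**Lemma B.2.** *Assume Lemma 3.3(1), and fix $G$ and $D$ as above. Let $\mathcal F$ be a family of DAGs having the same heavy arrows incident to $D$, whose cores satisfy $w(J)\le x\,w(J')$. Let $\mathcal F'$ be the family of their repairs. Then*
$$\mu(\mathcal F)\le x\,e^{2\tau|\bar D|}\mu(\mathcal F').$$

*Proof.* After the light arrows are deleted, the vertices of $\bar D$ have their core parent sets. These are the only parent sets that the repair then changes. Hence $w(H)\le x\,w(H')\prod t_{uv}$, where the product is over the deleted light arrows.

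Within $\mathcal F$, the graph $H$ is determined by $H'$ and these arrows. Summing the product over all sets of light arrows incident to $\bar D$ gives at most $e^{2\tau|\bar D|}$. ∎

### B.3 Proof of Lemma 3.4

Assume the conclusions of Lemma A.1, and (4) with $Z=\emptyset$. For each $H\in\mathcal G$, fix a topological order, with predecessor sets $P_t$, and let $J$ be the core of $H$. Call $t$ *flawed* in $H$ if
$$I\big(t;P_t\setminus\mathrm{pa}_J(t)\mid\mathrm{pa}_J(t)\big)\ge n^{-1/3}.$$
By Lemma A.1(1), an unflawed vertex has the following property:
$$\text{no triple }(u,t\mid\mathrm{pa}_J(t))\text{ with }u\in P_t\text{ tests dependent.}\tag{7}$$
Let $\mathcal U$ be the set of DAGs without flawed vertices.

**Step 1: flaws are unlikely.** Let $H\notin\mathcal U$. Among the vertices that are flawed or bad, take a $\Gamma^+$-component $T$ containing $\ell\ge1$ flawed vertices. The degrees of $\Gamma^+$ and the cluster sizes are $\tilde O(1)$, so $|T|=\tilde O(\ell)$. Let $D\subseteq B_1(T)$ be the set of $G^*$-descendants of $T$. Then $|\bar D|=\tilde O(|T|)$.

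Suppose that $t\notin D$ has a $J$-parent $u\in D$. The pair is not a link, since otherwise both vertices would be bad and would belong to $T$. So $t$ is within distance $r_0+1$ of $T$. As $t\notin T$, it is good and unflawed. In particular, $\mathrm{pa}_J(t)\subseteq B_{r_0}(t)$.

Consider a predecessor of $t$ that is not a $J$-parent. If it lies in $B_{r_0+1}(t)$, then (7) and the correctness of the tests near $t$ show that $\mathrm{pa}_J(t)$ d-separates it from $t$ in $G^*$. If it lies outside, it shares no ancestor with $\{t\}\cup\mathrm{pa}_J(t)$, and the same conclusion holds.

Lemma B.1 therefore applies with $G=G^*$, $\phi(S)=-\frac12\log\det\Sigma_{SS}$ and $\varepsilon=0$. Its right side is at least $\ell n^{-1/3}$. By Lemma A.1(1),
$$\log w_t(S)-\log w_t(\emptyset)=n\big[\phi(t\mid S)-\phi(t\mid\emptyset)\big]+\tilde O(\sqrt n)\qquad(|S|\le k).$$
Only the parent sets of $\bar D$ change, so
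$$\log\frac{w(J')}{w(J)}\ge\ell n^{2/3}-\tilde O(\sqrt n)|T|\ge|T|\,n^{3/5}.$$

For $|T|=m$, there are at most $p\,e^{\tilde O(m)}$ choices of $T$ and of the heavy arrows incident to $D$. Lemma B.2 gives
$$\mu(\mathcal G\setminus\mathcal U)\le p\sum_{m\ge1}e^{\tilde O(m)-mn^{3/5}}\le e^{-\sqrt n}.$$

**Step 2: an exceptional arrow forces a superfluous edge.** Fix $Q_z$ and $G_z$ for each clean $z$. Distinct vertices with a common ancestor in $G_z$ test marginally dependent, so they form a heavy pair.

Let $H\in\mathcal U$ contain an exceptional arrow $u\to z$. For $t\in\hat B_4(z)$ we have $\mathrm{pa}_J(t)\subseteq Q_z$. Thus (7) gives
$$\mathrm{pa}_J(t)\text{ d-separates $t$ in $G_z$ from every other predecessor in }Q_z.\tag{8}$$
In particular, vertices of $\hat B_4(z)$ that are adjacent in $G_z$ are adjacent in $J$.

We claim that some edge of $J$ with an endpoint in $\hat B_2(z)$ is absent from the skeleton of $G_z$. Suppose not, and let $U\subseteq\hat B_2(z)$ be the set of $G_z$-ancestors of $\{u,z\}$. Then $J[U]$ and $G_z[U]$ have the same skeleton.

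Take nonadjacent $s,t\in U$ with $s$ before $t$, and a common neighbor $a\in U$. It is a collider in $J$ exactly when $a\notin\mathrm{pa}_J(t)$. By (8), the same is true in $G_z$. Hence $J[U]$ and $G_z[U]$ are Markov equivalent, and the same pairs have common ancestors in both.

Now let $s\in\hat N(u)$. Then $s\in Q_z$, and some source $a$ of $G_z$ is an ancestor of both $s$ and $u$. The vertices $a,u$ have a common ancestor in $J[U]$. Since $u\to z$ is in $J$, so do $a,z$. The latter pair then has a common ancestor in $G_z[U]$, which must be the source $a$. Hence $a$ is an ancestor of both $s$ and $z$, and $s\in\hat N(z)$.

Thus $\hat N(u)\subseteq\hat N(z)$, contradicting that the arrow is exceptional. This proves the claim.

**Step 3: removing the superfluous edge.** Let $y\in\hat B_2(z)$ be an endpoint of such an edge, and let $D$ be the set of its $G_z$-descendants. Then $D\subseteq\hat B_3(z)$ and $\bar D\subseteq\hat B_4(z)$. Every $G_z$-edge incident to $D$ is already in the skeleton of $J$. So the repair according to $G_z$ satisfies $|J'|\le|J|-1$.

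Apply Lemma B.1 to $J[Q_z]$, with
$$\phi(S)=\log f(S)+\frac12\binom{|S|}2\log n,\qquad\varepsilon=\delta\log n.$$
The first hypothesis holds because the differences in it equal $\log(\sqrt n\,\mathrm{BF})$ and the tests match $G_z$. The second is (8). The right side of the lemma is at least $-4M^2\varepsilon=-\frac14\log n$.

All the parent sets that change lie in $Q_z$, and $\log w_t(S)=\phi(t\mid S)+|S|\log(\lambda/\sqrt n)$. Therefore
$$\frac{w(J')}{w(J)}\ge n^{-1/4}\Big(\frac{\sqrt n}\lambda\Big)^{|J|-|J'|}\ge\frac{n^{1/4}}\lambda.\tag{9}$$

**Step 4: several exceptional vertices.** For clean $z$, let $\mathcal A_z$ be the set of all $H\in\mathcal G$ for which the repair associated with some $y\in\hat B_2(z)$ satisfies $w(J')/w(J)\ge n^{1/4}/\lambda$. Membership depends only on the heavy arrows into $\hat B_4(z)$, and these repairs change no other heavy arrows.

Suppose that $z_1,\dots,z_j$ have pairwise distance greater than 8 in the graph of heavy pairs. A repair at one of them preserves the events at the others. At each there are boundedly many choices of $y$ and of the heavy arrows incident to $D$. Repeated use of Lemma B.2 gives
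$$\mu(\mathcal A_{z_1}\cap\dots\cap\mathcal A_{z_j})\le(C\lambda n^{-1/4})^j.$$

By (9), each $H\in\mathcal U$ belongs to $\mathcal A_z$ for all $z\in E(H)$. Since clean vertices have $|\hat B_8(z)|\le M$, the set $E(H)$ contains $j=\lceil|E(H)|/M\rceil$ vertices separated as above. The sum in Lemma 3.4 is therefore at most
$$\sum_{j\ge1}\zeta^{-Mj}(Cp\lambda n^{-1/4})^j=O(n^{-1/8}).\qquad∎$$

### B.4 Proof of Proposition 4.1

We show by induction that, given the sequence of sets $W$ so far, the current parent sets have law $\mu_Z^W$.

On success, we condition $\mu_Z^W\times\mu_Z^K$ on acyclicity inside $W\cup K$. This gives $\mu_Z^{W\cup K}$.

On failure, every cycle meets $K$ and hence lies in $F$. Both $F$ and the failure are determined by the parent sets of $F\cap(W\cup K)$. No vertex of this set has a parent in $W\setminus F$. Given its parent sets, the only remaining constraint is therefore acyclicity inside $W\setminus F$. So the retained parent sets have law $\mu_Z^{W\setminus F}$. Since $F$ is a union of blocks, the induction continues. At termination the output has law $\mu_Z^V=\mu_Z$.

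For the running time, explore $F$ in every iteration, whether or not it fails. Deleting light parents preserves acyclicity and does not affect exceptional arrows. So, given all other parent sets, a vertex has a light parent with probability at most $e^\tau-1\le2\tau$.

Let $L$ be the number of explored vertices with a light parent. The exploration starts with at most $b$ vertices. Only a vertex with a light parent can add more, and it adds at most $kb$. Thus
$$|F|\le b+kbL,\qquad \mathbb EL\le2\tau\,\mathbb E|F|,$$
and so $\mathbb EL\le4\tau b$.

If $L=0$, every cycle would consist of arrows of $\mathcal D_Z$ and lie inside one block, which is impossible. A failure therefore requires $L\ge1$, and it removes at most $(k+1)bL$ vertices. A success adds at least one. The conditional expected increase in $|W|$ is at least
$$1-\big(1+(k+1)b\big)\,4\tau b\ge\tfrac12.$$
Since $|W|\le p$, optional stopping bounds the expected number of iterations by $2p$. ∎

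### B.5 Proofs of Proposition 5.1 and Theorem 3.2

The chain is the two-step Gibbs sampler for
$$\pi(H,Z)=\mu(H)\,\zeta^{-|E(H)|}\,\mathbf 1\{E(H)\subseteq Z\}\,\mathrm{Ber}(Z).$$
Summing over $Z$ gives $\mu(H)$, which proves stationarity. Lemma 3.4 implies
$$\mu_\emptyset\le2\mu,\qquad\sum_{H\in\mathcal U}\mu(H)\zeta^{-|E(H)|}\le2,\qquad\mu\{H\in\mathcal U:E(H)=\emptyset\}\ge\tfrac23.\tag{10}$$

Consider the Gibbs sampler for $\pi$ conditioned on $H\in\mathcal U$. For every $Z$, and every $H\in\mathcal U$ with $E(H)=\emptyset$, the second bound in (10) gives $\mu_Z(H\mid\mathcal U)\ge\mu(H)/2$. All its transition laws thus share a component of mass at least $1/3$. After $i$ steps it is within $(2/3)^i$ of $\mu(\cdot\mid\mathcal U)$.

The original chain can be coupled to agree with this one until it first lies outside $\mathcal U$. By stationarity and (10), its law is at most $2\mu$ at every time. So the coupling fails by time $i$ with probability at most $2(i+1)e^{-\sqrt n}$. Finally, $\mu(\cdot\mid\mathcal U)$ is within $e^{-\sqrt n}$ of $\mu$. This proves Proposition 5.1.

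For the theorem, assume the conclusions of Lemmas 3.3 and 3.4. The law of $(H_{i-1},Z_i)$ is at most $2\pi$. By (10),
$$\mathbb P(Z_i\text{ is not tame})\le2e^{-\sqrt n}+4\,\mathrm{Ber}(Z\text{ is not tame})\le2e^{-\sqrt n}+4p^{-A-2}.$$
Summing over the $\lceil3(A+1)\log p\rceil$ iterations and applying Proposition 5.1 bounds the total error by $p^{-A}$.

Computing $X^\top X$ takes time $O(np^2)$, and the rest of the preprocessing is polynomial in $p$. Each iteration of Algorithm 1 costs $2^{O(b)}p^{O(k)}=p^{O(1)}$. Proposition 4.1 now gives the running time. ∎

### B.6 Proof of Proposition 6.1

In case 1, $\Gamma$ has bounded degree, so we may take $h_v=0$.

For the other cases, let $\mathbb G$ be a random digraph whose permitted arrows are present independently with probability $d/p$. In case 2 we permit the forward arrows of the order, and in case 3 we permit all arrows. The definition of shallowness applies to digraphs and passes to subgraphs. The prior is a product measure with arrow probability $\lambda/(1+\lambda)$, conditioned on a decreasing event. By Harris's inequality it is stochastically dominated by $\mathbb G$. So it suffices to treat $\mathbb G$.

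For every $x>1$ there is $\alpha>0$ such that the number $N$ of ancestors of any fixed set $U$ satisfies $\mathbb Ee^{\alpha N}\le x^{|U|}$. In case 3, compare with $|U|$ subcritical Galton–Watson trees with binomial offspring. In case 2, scan the order backwards, starting with $N_0=|U|$. Each vertex increases $N_i$ with probability at most $dN_i/p$. Hence
$$\mathbb Ee^{\alpha N_{i+1}}\le\mathbb Ee^{\alpha(1+2d/p)N_i}\qquad(0<\alpha\le1),$$
which gives $\mathbb Ee^{\alpha N}\le\exp(\alpha e^{2d}|U|)$ for small $\alpha$. The same bounds hold for descendants.

Finding the ancestors of $U$ reveals only arrows into those ancestors. Their further descendants are determined by other arrows. Neither set depends on the arrows inside $U$. After decreasing $\alpha$, we obtain
$$\mathbb E\big[e^{\alpha|B_1(U)|}\mid\text{arrows inside }U\big]\le x^{|U|}.\tag{11}$$

Every $\Gamma$-connected set $T$ of size $m$ lies in an oriented tree contained in $\mathbb G$. To build it, attach the vertices of $T$ one at a time along simple paths through a common ancestor, stopping at the first contact with the current tree. Each attachment consists of at most two directed paths. The result is obtained from an oriented tree on at most $3m$ vertices, including $T$, by replacing its arrows with directed paths.

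There are at most $C^m$ shapes with $T$ marked. For path lengths $\ell_1,\ell_2,\dots$, the expected number of copies of a shape is at most $p\prod_ig(\ell_i)$. Here $g(\ell)=d^\ell/(\ell-1)!$ in case 2 and $g(\ell)=d^\ell$ in case 3. Choose $x>1$ with $\sum_\ell g(\ell)x^\ell<\infty$. Applying (11) to the vertex set of the tree gives
$$\mathbb E\sum_{T\text{ connected},\ |T|=m}e^{\alpha|B_1(T)|}\le p\,C^m.$$

For a large constant $\kappa$, the sum $\Psi=\sum_T|T|e^{\alpha|B_1(T)|-\kappa|T|}$ over connected sets therefore has mean at most $p$. Define
$$h_v=\max_{T\ni v\text{ connected}}\big(\alpha|B_1(T)|-\kappa|T|\big)_+.$$
Then $|B_1(T)|\le(\kappa|T|+h_v)/\alpha$ for $v\in T$, and $\sum_ve^{h_v}\le p+\Psi$. Markov's inequality completes the proof. ∎

### B.7 Proof of Proposition 6.2

Assume the conclusions of Lemmas 3.3 and 3.4. If $E(H)=\emptyset$, the core of $H$ lies in $\mathcal D_\emptyset$. Every vertex descends from a source of the core, and each source has at most $b$ descendants. So the core has at least $p/b$ sources.

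Under $\mu_\emptyset$, any given $j$ vertices all have light parents with probability at most $(2\tau)^j$. For $j=\lceil p/(2b)\rceil$, we have $\binom pj(2\tau)^j=o(1)$. Hence, with $\mu$-probability at least $3/4$, the graph $H$ itself has at least $p/(2b)$ sources.

For such an $H$, split its sources by label into two sets of size at least $p/(5b)$. Any vertices of the second set may be given one parent each from the first, without creating a cycle. By (2), each added arrow multiplies the weight by at least $c\lambda/(\sigma\sqrt n)$. These extensions have total weight at least
$$w(H)\Big(1+\frac c{b\sigma\sqrt n}\Big)^{p/(5b)}\ge w(H)\exp\Big(\frac{c'p}{b^2\sigma\sqrt n}\Big).$$

Distinct DAGs with the same skeleton have disjoint families of extensions, because deleting the edges outside that skeleton recovers the original DAG. Each skeleton therefore contributes at most $\exp(-c'p/(b^2\sigma\sqrt n))$ to the probability of having at least $p/(2b)$ sources. A collection of skeletons with posterior probability at least $1/2$ must contribute at least $1/4$. Since $b=C_1\log p$, the bound follows. ∎
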